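# Self-Coverage and Convergence of On-policy Preference Learning Below the Coverage Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Yun, Lee and Jun (2026) proved that on-policy direct preference optimization (DPO) over $d$-dimensional linear softmax policies converges quickly if every batch exceeds a threshold set by the worst coverage in a ball around the target. We remove this requirement, together with their eigenvalue and growth assumptions, by keeping past batches in the objective. The error is then governed by *self-coverage*: how well the samples of a policy expose its own error. For $N$ samples spread over $\widetilde O(d)$ rounds, we bound the KL error by a modulus of continuity evaluated at $\widetilde O(d/N)$. For bounded rewards, this is tight on every instance for the family of updates analyzed, up to logarithmic factors in the sample size. Past a self-coverage threshold, the last iterate attains the parametric rate. This threshold is no larger than the earlier ones and can be exponentially smaller. On an explicit instance, on-policy DPO needs polynomially many samples while every offline learner needs exponentially many.

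## 1 Introduction

Direct preference optimization (Rafailov et al., 2023) fits a language model to pairwise preferences. In its on-policy form (Guo et al., 2024), the current model generates each new batch of response pairs. The method uses neither exploration bonuses nor pessimism, and we ask what determines its sample complexity.

The known answers involve *coverage*, which measures how well a sampling policy represents the feature directions that matter under the target. Kim et al. (2026) prove linear convergence when each batch exceeds the worst coverage coefficient in a ball containing the base policy. H. Zhao et al. (2025) obtain the parametric rate after a first stage long enough to learn every reward from base-policy samples. The regret bounds for greedy sampling of Wu et al. (2025) and Wang et al. (2026) are exponential in the inverse regularization strength. All these bounds grow with the coverage coefficient of the base model, or with a larger quantity. In the separation of Kim et al., on-policy and offline learning both pay this coefficient, and differ only in the factor that multiplies it.

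**Our contributions.** A wrong iterate can persist only if the data it generates fail to contradict it. Once past batches are retained, a policy therefore needs to cover just one direction, that of its own error. We call this *self-coverage*.

- Section 3 gives the main result, Theorem 3.2. It bounds the error for every batch size, with no coverage, eigenvalue or growth assumption. Theorem 3.7 is a matching lower bound on each instance.
- Theorem 2.1 and Corollary 3.4 separate on-policy DPO from offline learning exponentially in *total* sample complexity.
- Proposition 3.6 lowers the error floor of Kim et al. by a factor of at least $d$ for their unchanged algorithm. Proposition 3.8 shows that Theorem 3.2 fails if past batches are discarded.
- Section 4 bounds self-coverage explicitly when one response in each pair comes from the base policy. For linear rewards, this replaces the exponential factor in the regret of greedy sampling by a one-sided, single-policy coefficient.

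The table compares the last-iterate guarantees for bounded rewards, omitting logarithms. Here $n$ is the batch size and $N$ is the order of the total sample size. Proposition 3.3 relates the three thresholds.

| Result | Samples required | KL error |
|---|---|---|
| Kim et al. (2026) | $d^{2/p}C_*^p(R)/\lambda$ per batch | $d^{2/p}/(\lambda\gamma^2n)$ |
| H. Zhao et al. (2025) | $dD^2/\gamma^2$ in total | $d/(\gamma^2N)$ |
| Theorem 3.2 | $dC_{\rm self}/\gamma^2$ in total | $d/(\gamma^2N)$ |

Appendix A reviews earlier work and credits the techniques used. Appendices B–D contain the proofs.

## 2 Formalization of the Problem

### 2.1 Setup

**Policy class.** Let $\mathcal X,\mathcal A$ be finite sets of prompts and responses. The prompt distribution $\mathcal D$ and the base policy $\pi_0$ have full support. We write $\mathbb E_\pi$ for expectation over $x\sim\mathcal D$ and $a\sim\pi(x)$. Given features $\phi(x,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$, let
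$$\pi_\theta(a\mid x)\propto\pi_0(a\mid x)\exp(\theta^\top\phi(x,a)),\qquad\theta\in\Theta,$$
where $\Theta\subseteq B_2(0,R)$ is compact, convex and contains $0$. Put
$$\psi(x,a)=\phi(x,a)-\mathbb E_{a'\sim\pi_0(x)}\phi(x,a'),\qquad\|u\|_\phi=\max_{x,a,a'}|u^\top(\phi(x,a)-\phi(x,a'))|.$$
Note that $\|u\|_\phi\le2\|u\|_2$. For $A\succeq0$, write $\|u\|_A^2=u^\top Au$.

**Learning from preferences.** For a pair $(x,a^1,a^2)$, let $z=\phi(x,a^1)-\phi(x,a^2)$, and let $y\in\{0,1\}$ indicate that $a^1$ is preferred. Let $\gamma>0$ be the KL regularization strength and $\sigma$ the sigmoid. The following is the only standing assumption.

**Assumption 1** (Realizable Bradley–Terry model). *For some $\theta^*\in\Theta$, labels are conditionally independent with $\Pr(y=1\mid x,a^1,a^2)=\sigma(\gamma z^\top\theta^*)$.*

The target is $\pi^*=\pi_{\theta^*}$, and the DPO objective takes the form
$$\mathcal L_{\rm DPO}(\theta;D)=\sum_{(z,y)\in D}\Big[\ln\big(1+e^{\gamma z^\top\theta}\big)-y\gamma z^\top\theta\Big].$$
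Set $\kappa=1/\sigma'(2\gamma R)=4\cosh^2(\gamma R)$, so that $4\vee8\gamma R\le\kappa\le4e^{2\gamma R}$. For bounded rewards, meaning $\gamma R=O(1)$, this is a constant. We measure error by
$$\mathrm{SKL}(\theta)=\mathrm{KL}(\pi_\theta\|\pi^*)+\mathrm{KL}(\pi^*\|\pi_\theta),$$
where each divergence is averaged over prompts.

**Coverage.** Let $\mathbb V(\pi)=\mathbb E_x\mathrm{Cov}_{a\sim\pi(x)}\phi(x,a)$. Let $C_{\pi\to\pi^*}$ be the least $C$ with $\mathbb V(\pi^*)\preceq C\,\mathbb V(\pi)$. Define
$$C_0=C_{\pi_0\to\pi^*},\qquad C_*^p(r)=\sup_{\|\theta-\theta^*\|_p\le r}C_{\pi_\theta\to\pi^*},\qquad D^2=\sup_{\|u\|_\phi>0}\frac{\|u\|_\phi^2}{\|u\|^2_{\mathbb V(\pi_0)}}.$$
The last quantity is the linear, pairwise form of the coefficient of H. Zhao et al. (2025). We have $C_0\le D^2$, and $C_0\le C_*^p(R)$ whenever $\|\theta^*\|_p\le R$.

Theorem 3.2 of Kim et al. (2026) assumes that $\|\theta^*\|_p\le R$ for some $p\in[1,2]$, that $\mathbb V(\pi^*)\succeq\lambda I$, and that $\sqrt{C_*^p(R)}\wedge R\gtrsim1/\gamma$. It also imposes a growth condition, whose basic form is convexity of $\sqrt{C_*^p}$ on $[0,R]$. For $\eta\in(0,1)$ and $K$ batches of size $n$, it states that with high probability
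$$\xi_n:=\widetilde\Theta\Big(\frac{e^{4\gamma R}d^{2/p}}{\lambda\eta^2n}\Big)\lesssim\frac1{C_*^p(R)}\quad\Longrightarrow\quad\mathrm{KL}(\hat\pi_K\|\pi^*)\lesssim\frac{\xi_n}{\gamma^2}\vee R^2\eta^{2K}.\tag{1}$$

### 2.2 Lower Bound for Offline Preference Learning

The following instance has one easy prompt and a range of hard prompts. The base policy almost never produces two different responses to a hard prompt.

**Theorem 2.1.** *Let $R$ be a positive multiple of $16$ and $\gamma=1/R$. There is an instance with $d=2$, $\Theta=B_2(0,R)$ and two candidate targets $\theta^\pm$, each with $C_0\ge e^{R/4}/8$, on which the following holds. Every estimator based on at most $e^{R/4}/2$ i.i.d. labeled pairs from $\pi_0$ has expected KL error at least $1/12800$, in either direction, for one of the two targets.*

On this instance, both (1) and the threshold $D^2$ call for $e^{\Omega(R)}$ samples. We will see that $\widetilde O(R^3)$ on-policy samples suffice for any constant accuracy.

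## 3 Convergence of On-policy DPO Under Self-Coverage

> **Algorithm 1: On-policy DPO with replay**
>
> **Input:** number of rounds $K$, batch size $n$, initial batch size $1\le n_0\le N:=nK$, penalty $\mathcal P$.
>
> 1. Set $\hat\theta_0=0$. Draw a batch $D_0$ of $n_0$ labeled pairs from $\pi_0$.
> 2. For $k=1,\dots,K+1$:
>    - Let $\hat\theta_k$ minimize $L_k=\mathcal P+\sum_{j<k}\mathcal L_{\rm DPO}(\cdot\,;D_j)$ over $\Theta$, and set $\hat\pi_k=\pi_{\hat\theta_k}$.
>    - If $k\le K$, draw a batch $D_k$ of $n_k=n$ i.i.d. labeled pairs with $x\sim\mathcal D$ and $a^1,a^2\sim\hat\pi_k(x)$.

The penalty $\mathcal P:\Theta\to[0,\infty]$ must be *admissible*: convex and lower semicontinuous, with $\mathcal P(\theta^*)\le d$. The main case is $\mathcal P=0$. Weight decay $\|\theta\|_2^2/R^2$ is also allowed. Ties may be broken by any rule that depends only on the past.

We also consider two variants. The *fresh-batch* variant keeps only $D_{k-1}$ in $L_k$. With $\mathcal P=0$ and $n_0=n$, it is the algorithm of Kim et al. The *anchored* sampler draws $a^2$ from $\pi_0(x)$ in place of $\hat\pi_k(x)$.

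**Self-coverage.** Let $M(\theta)=\mathbb E[zz^\top]$ for a pair drawn when the current parameter is $\theta$. We define $W(\theta)$ alongside it:
$$\begin{aligned}
\text{on-policy:}\quad&M(\theta)=2\mathbb V(\pi_\theta),&W(\theta)&=\mathbb V(\pi_0)+\mathbb V(\pi_\theta);\\
\text{anchored:}\quad&M(\theta)=\mathbb V(\pi_0)+\mathbb E_{\pi_\theta}[\psi\psi^\top],&W(\theta)&=M(\theta).
\end{aligned}$$
The *visible error* $\mathcal E(\theta)=\|\theta-\theta^*\|^2_{W(\theta)}$ measures how much of the error of $\theta$ is revealed by samples from $\pi_0$ and $\pi_\theta$. The self-coverage modulus and coefficient are
$$\omega(\varepsilon)=\max\{\mathrm{SKL}(\theta):\theta\in\Theta,\ \mathcal E(\theta)\le\varepsilon\},\qquad C_{\rm self}=\sup_{\theta\in\Theta:\ \|\theta-\theta^*\|_\phi\ge1}\frac1{\mathcal E(\theta)},$$
with $\sup\varnothing=0$. Unlike $C_*^p$, these quantities test $\mathbb V(\pi_\theta)$ only in the direction $\theta-\theta^*$.

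### 3.1 Convergence Analysis

Fix $\delta\in(0,1)$ and put
$$\Lambda=d\ln(e+\gamma^2R^2KN)+\ln\frac{2K}\delta,\qquad\varepsilon_N=\frac{\kappa^2\Lambda}{\gamma^2N},\qquad\varepsilon_n=\frac{\kappa^2\Lambda}{\gamma^2n}.$$
We first control the error of each iterate on the data that it goes on to generate.

**Proposition 3.1** (Self-consistency). *For either sampler, the following hold with probability at least $1-\delta$.*

*(a)* $\displaystyle\sum_{k=1}^K\min\Big\{1,\ \frac{\gamma^2n}{4\kappa^2}\|\hat\theta_k-\theta^*\|^2_{M(\hat\theta_k)}\Big\}\le20\Lambda.$

*(b) For every $k\le K+1$ and every minimizer $\theta$ of $L_k$,* $\displaystyle\ \sum_{j<k}n_j\|\theta-\theta^*\|^2_{M(\hat\theta_j)}\le\frac{24\kappa^2\Lambda}{\gamma^2}.$

*For the fresh-batch variant, (b) holds with the sum restricted to $j=k-1$.*

Part (b) is an in-sample bound of a standard kind. Combining it with an elliptical potential argument would cost $\widetilde O(d)$ rounds with batches proportional to $d$, hence $d^2$ in total. Part (a) saves one factor of $d$ and allows any batch size. It leads to the main result.

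**Theorem 3.2** (Convergence under self-coverage). *Run Algorithm 1 with either sampler, any admissible penalty, any $n\ge1$, $n_0=N$ and $K\ge80\Lambda$. With probability at least $1-\delta$, the following hold.*

1. *At least three quarters of the iterates $\hat\theta_1,\dots,\hat\theta_K$ satisfy*
$$\mathrm{SKL}(\hat\theta_k)\le\omega(320\,\varepsilon_N).$$
2. *If $N>320\,\kappa^2\Lambda C_{\rm self}/\gamma^2$, the last iterate satisfies*
$$\mathrm{SKL}(\hat\theta_{K+1})\le2\|\hat\theta_{K+1}-\theta^*\|^2_{\mathbb V(\pi^*)}\le\frac{174\,\kappa^2\Lambda}{\gamma^2N}.$$

The algorithm uses $2N$ samples. For $\gamma\asymp1/R$ and $R\ge1$, it reaches error $\varepsilon\le1$ with $\widetilde O\big(dR^2(C_{\rm self}+1/\varepsilon)\big)$ samples in $\widetilde O(d)$ rounds.

**Proposition 3.3** (Comparison of thresholds). *For either sampler, $C_{\rm self}\le D^2$. Suppose $\mathbb V(\pi^*)\succeq\lambda I$, and put $\lambda_p=\lambda d^{1-2/p}$ for $p\in[1,2]$. Then*
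$$C_{\rm self}\le\frac1{\lambda_p}\sup_{r\ge1/2}\frac{C_0\wedge C_*^p(r)}{r^2},\qquad\text{and in particular}\qquad C_{\rm self}\le\frac{4C_0}\lambda.$$
*If also $\|\theta^*\|_p\le R$ and $\sqrt{C_*^p}$ is convex on $[0,R]$, then $C_{\rm self}\le\lambda_p^{-1}\big(4e\vee C_*^p(R)/R^2\big)$.*

Under the hypotheses of (1), the last bound gives $C_{\rm self}/\gamma^2\lesssim C_*^p(R)/\lambda_p$. Up to constants and logarithms, a single batch of the size required in (1) therefore pays for the whole run in Theorem 3.2(2). The gain can be much larger.

**Corollary 3.4** (Exponential separation). *On the instance of Theorem 2.1, $C_{\rm self}=O(R)$ for both targets. Hence Algorithm 1 with the on-policy sampler reaches $\mathrm{SKL}\le\varepsilon$ with $\widetilde O(R^3+R^2/\varepsilon)$ samples. On this instance the fresh-batch variant does so too.*

**Remark 3.5.** Theorem 3.2(1) also yields a single policy. If $\tilde\pi(a\mid x)$ is proportional to the median of $\hat\pi_1(a\mid x),\dots,\hat\pi_K(a\mid x)$, then $\mathrm{KL}(\pi^*\|\tilde\pi)\le4\omega(320\,\varepsilon_N)$ on the same event.

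**Fewer rounds with large batches.** When batches are large, the recursion of Kim et al. applies with or without replay. Measuring its last step in the norm of $\mathbb V(\pi^*)$ gives a better floor.

**Proposition 3.6.** *Use the on-policy sampler with $n_0=n$, with or without replay. Suppose $\mathbb V(\pi^*)\succeq\lambda I$ and put $\xi=12\varepsilon_n/\lambda_p$. Let $\bar r\ge1/2$ and $\eta\in(0,1)$ satisfy*
$$\xi C_0\le\bar r^2\qquad\text{and}\qquad\xi C_*^p(r)\le\eta^2r^2\quad\text{for all }r\in[\tfrac12,\bar r].$$
*If $K\ge1+\ln(2\bar r)/\ln(1/\eta)$, then $\mathrm{SKL}(\hat\theta_{K+1})\le66\,\varepsilon_n$ with probability at least $1-\delta$.*

The hypotheses of (1) imply these conditions with $\bar r=R\vee\frac12$, up to constants and logarithms. The floor is smaller than that of (1) by the factor $d^{2/p-1}/(\lambda\eta^2)$. This is at least $d$, because $\lambda\le1/d$.

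### 3.2 Tightness

The modulus describes the worst case over admissible penalties on every instance.

**Theorem 3.7** (Instance-wise lower bound). *Fix any instance, either sampler, any $n$ and $K$, and $n_0=N$. There is an admissible penalty for which, with probability at least $5/8$,*
$$\mathrm{SKL}(\hat\theta_k)\ge\omega\Big(\frac d{12\gamma^2N}\Big)\qquad\text{for all }k=1,\dots,K+1.$$

The arguments of $\omega$ in Theorems 3.2 and 3.7 differ by $O(\kappa^2\Lambda/d)$, which is logarithmic for bounded rewards. The lower bound concerns this family of updates. It does not apply to learners that explore deliberately.

Next we show that a theorem valid for every choice of minimizer needs both replay and $\Omega(d)$ rounds.

**Proposition 3.8.** *Let $d\ge2$, let $R$ be a positive multiple of $4$, and let $\gamma=1/R$. Use the on-policy sampler with $\mathcal P=0$. There is an instance with $\pi^*=\pi_0$ and $\omega(\varepsilon)\le27\varepsilon$ for all $\varepsilon$, on which the following holds. Suppose $\varepsilon_n\le R/(2^{14}d)$ and $N\le\delta e^{R/8}/4$. Then for some tie-breaking rule, with probability at least $1-2\delta$, we have $\mathrm{SKL}(\hat\theta_k)\ge R/(112d)$*

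1. *for all $k\ge1$ in the fresh-batch variant;*
2. *for all $1\le k\le d\wedge(K+1)$ with replay.*

## 4 One-Sided Coverage with Anchored Pairs

This section uses the anchored sampler, for which $\omega$ can be bounded in terms of $\pi_0$ and $\pi^*$ alone. Fix $\theta\in\Theta$ and let $g=(\theta-\theta^*)^\top\psi$ be its logit error. Then
$$\pi_\theta\propto\pi^*e^g,\qquad\mathcal E(\theta)=\mathbb E_{\pi_0}[g^2]+\mathbb E_{\pi_\theta}[g^2].$$
The next lemma says that a policy sees its own error wherever it does not seriously underestimate a response. Write $g_+=g\vee0$.

**Lemma 4.1.** $\ \mathbb E_{\pi^*}[g_+^2]\le\mathbb E_{\pi_\theta}[g_+^2]\ $ *and* $\ \mathbb E_{\pi^*}[g^2\mathbf 1\{g\ge-1\}]\le e^2\,\mathbb E_{\pi_\theta}[g^2]$.

The first inequality suggests the *one-sided coverage* $C_+$, defined as the least $C$ such that
$$\mathbb E_{\pi^*}[(u^\top\psi)^2]\le C\Big(\mathbb E_{\pi_0}[(u^\top\psi)^2]+\mathbb E_{\pi^*}[(u^\top\psi)_+^2]\Big)\qquad\text{for all }u\in\mathbb R^d.$$
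Clearly $C_+\le\|\pi^*/\pi_0\|_\infty$.

The second inequality shows that responses which are already learned help to cover further responses. For $\varepsilon>0$, let $S_0=\varnothing$ and
$$S_{j+1}=\Big\{(x,a):\ 8\varepsilon\,\psi(x,a)\psi(x,a)^\top\preceq\mathbb V(\pi_0)+\mathbb E_{\pi^*}[\psi\psi^\top\mathbf 1_{S_j}]\Big\}.$$
We call $S(\varepsilon)=\bigcup_jS_j$ the *coverage closure*. Its first stage $S_1$ consists of the responses covered by the base policy.

**Theorem 4.2.** *For the anchored sampler and every $\varepsilon>0$,*
$$\omega(\varepsilon)\le\min\Big\{\frac{1+C_+}2\,\varepsilon,\quad5\varepsilon+8R\,\Pr\nolimits_{\pi^*}\big[(x,a)\notin S(\varepsilon)\big]\Big\}.$$
*If $\mathbb V(\pi^*)\succeq\lambda I$, then also $C_{\rm self}\le4C_+/\lambda$.*

With Theorem 3.2(1), this gives a fast rate under single-policy coverage, without pessimism and without $\lambda$. In the second bound, coverage enters only through the target mass outside the closure.

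**Remark 4.3.** $C_+$ can be exponentially smaller than $C_0$. Take one prompt, responses with features $(\pm\frac12,0)$ and base weight $1$, and responses with features $(\frac34,\pm\frac12)$ and base weight $e^{-R/4}$. For $\theta^*=(R,0)$, the last two responses each have target mass at least $1/4$, so $C_0\gtrsim e^{R/4}$. However, $\mathbb E_{\pi_0}[(u^\top\psi)^2]\gtrsim u_1^2$. If $|u_2|\ge4|u_1|$, one of those two responses has $u^\top\psi\ge|u_2|/4$. Hence $C_+=O(1)$.

With anchored pairs, $n_0=n=1$ and $\mathcal P=0$, Algorithm 1 is the greedy sampling method of Wu et al. (2025). Its KL-regularized regret is $\gamma\sum_k\mathrm{KL}(\hat\pi_k\|\pi^*)$.

**Corollary 4.4.** *For this algorithm and any $K$, with probability at least $1-\delta$,*
$$\gamma\sum_{k=1}^K\mathrm{KL}(\hat\pi_k\|\pi^*)\le\frac{40(1+C_+)\kappa^2\Lambda}\gamma.$$

For linear rewards, $1+C_+$ thus replaces the factor $e^{\Theta(1/\gamma)}$ in the bounds of Wu et al. (2025) and Wang et al. (2026), which hold for general finite classes.

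## 5 Conclusion

On-policy DPO with replay is limited by the wrong policies that its own samples cannot refute. This gives a threshold no larger than the known coverage thresholds, an error bound below that threshold, and an exponential separation from offline learning without exploration. The analysis relies on linearity and keeps the factor $\kappa^2\asymp e^{4\gamma R}$ present in (1). General function classes and the optimal power of $\kappa$ remain open.

## Appendix A. Related Work

**Preference learning without exploration.** The closest work is Kim et al. (2026), whose setting we use and whose recursion underlies Proposition 3.6. H. Zhao et al. (2025) obtained the parametric rate with an additive coverage cost, and a minimax lower bound of the same order in the accuracy.

Replay and anchored pairs are not new. They appear in the hybrid algorithm of Xiong et al. (2024), which has a slow rate after $\widetilde O(d)$ rounds under a single-policy condition. They also appear in Wu et al. (2025) and Wang et al. (2026). Lee et al. (2026) study greedy sampling under feature diversity; see also Kang (2026). For reward feedback and an unregularized objective, Huang et al. (2026) show that policy optimization with reference resets has complexity polynomial in the coverage of the base model.

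**Pessimism and exploration.** Pessimism gives fast offline rates under single-policy coverage (Q. Zhao et al., 2025), but is subject to Theorem 2.1. Deliberate exploration or design removes coverage from the label complexity (Xie et al., 2024; Foster et al., 2025; Kim et al., 2026, Section 4). Our results concern learners that do neither.

**Self-identification.** The observation that greedy maximum likelihood settles on parameters which its own actions cannot refute goes back to adaptive control (Borkar and Varaiya, 1979). Slivkins et al. (2025) call such parameters decoys, and use them to characterize the asymptotic success of greedy bandit algorithms. Our $\omega$ is a finite-sample counterpart, in the style of the moduli of Donoho and Liu (1991). The coefficient $C_+$ is related to covariate diversity (Bastani et al., 2021), and the tail term in Theorem 4.2 to the coverage profile (Chen et al., 2025).

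**Techniques.** For $n=1$, Proposition 3.1(a) is essentially the logarithmic regret of follow-the-leader (Hazan et al., 2007). The proof uses Gaussian integrals of quadratic surrogates (van der Hoeven et al., 2018) and the method of mixtures (Abbasi-Yadkori et al., 2011). To these we add a reflection argument that handles arbitrary batches. The change of measure in Appendix C follows Foster and Krishnamurthy (2021).

## Appendix B. Analysis of On-policy DPO

Write $\Delta_k=\hat\theta_k-\theta^*$ for $k\ge1$.

### B.1 Proof of Proposition 3.1

Let $\mathcal F_k$ be the history up to and including the choice of $\hat\theta_k$. Put
$$\beta=\frac2\kappa\le\frac12,\qquad\rho=\frac1{KR^2},\qquad\Gamma=d\ln(e+\gamma^2R^2KN)\ge d.$$

**Step 1: A quadratic surrogate.** For each labeled pair, set $w=\sqrt2\gamma z/\kappa$ and $\nu=\sqrt2(\sigma(\gamma z^\top\theta^*)-y)$. The loss of this pair, multiplied by $\beta$, has gradient $\nu w$ at $\theta^*$ and Hessian at least $ww^\top$ throughout $\Theta$. Hence, whenever $\theta^*+u\in\Theta$,
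$$\beta\big[\mathcal L_{\rm DPO}(\theta^*+u;D_k)-\mathcal L_{\rm DPO}(\theta^*;D_k)\big]\ge q_k(u):=\sum_{D_k}\Big(\nu\,w^\top u+\tfrac12(w^\top u)^2\Big).\tag{2}$$

Given $w$, the variable $\nu$ is centered and has range $\sqrt2$. Hoeffding's lemma gives $\mathbb E[e^{t\nu}\mid w]\le e^{t^2/4}$. The pairs in $D_k$ are conditionally i.i.d., so for every fixed $u\in\mathbb R^d$,
$$\mathbb E[e^{-q_k(u)}\mid\mathcal F_k]\le e^{-H_k(u)},\qquad H_k(u):=n_k\,\mathbb E\big[1-e^{-(w^\top u)^2/4}\mid\mathcal F_k\big],\tag{3}$$
where $w$ is distributed as in round $k$.

We need two properties of $H_k\ge0$. First, at least one of $|w^\top(u+v)|$ and $|w^\top(u-v)|$ is at least $|w^\top u|$. This gives the reflection inequality
$$H_k(u+v)+H_k(u-v)\ge H_k(u)\qquad\text{for all }u,v\in\mathbb R^d.\tag{4}$$
Second, if $\theta^*+u\in\Theta$, then $(w^\top u)^2/4\le8\gamma^2R^2/\kappa^2\le1/8$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, such $u$ satisfy
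$$H_k(u)\ge\frac{\gamma^2n_k}{4\kappa^2}\|u\|^2_{M(\hat\theta_k)}.\tag{5}$$

Finally, let $\Sigma_k=\rho I+\sum_{j<k}\sum_{D_j}ww^\top$. There are at most $2N$ pairs, and $\|w\|_2^2\le\gamma^2/2$. Therefore $\ln\det(\Sigma_k/\rho)\le\Gamma$.

**Step 2: A potential.** Let $\Phi_k=\beta(L_k(\theta^*)-\min_\Theta L_k)\ge0$, where $L_0=\mathcal P$. Then $\Phi_0\le d/2$. Define $\Delta_0$ so that $\theta^*+\Delta_0$ minimizes $L_0$.

The function $\beta L_k-\frac12\|\cdot\|^2_{\Sigma_k-\rho I}$ is convex on $\Theta$, and $\Theta$ has diameter at most $2R$. Quadratic growth around the minimizer gives, for $\theta^*+u\in\Theta$,
$$\beta\big(L_k(\theta^*+u)-\min_\Theta L_k\big)\ge\tfrac12\|u-\Delta_k\|^2_{\Sigma_k}-\frac2K.$$
Adding (2) and taking $u=\Delta_{k+1}$, we obtain
$$\Phi_{k+1}\le\Phi_k+\frac2K-\mu_k,\qquad\mu_k:=\min_{u\in\mathbb R^d}\Big\{\tfrac12\|u-\Delta_k\|^2_{\Sigma_k}+q_k(u)\Big\}.$$
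The quadratic in braces has Hessian $\Sigma_{k+1}$. A Gaussian integral therefore yields
$$Y_k:=\mathbb E_{v\sim\mathcal N(0,\Sigma_k^{-1})}\big[e^{-q_k(\Delta_k+v)}\big]=\Big(\frac{\det\Sigma_k}{\det\Sigma_{k+1}}\Big)^{1/2}e^{-\mu_k}.$$
Sum over $k=0,\dots,K$ and use $\Phi_{K+1}\ge0$. On every sample path,
$$\sum_{k=0}^K\ln Y_k\ge-\frac d2-4-\frac\Gamma2\ge-5\Gamma.\tag{6}$$

**Step 3: Reflection.** For $a,b\ge0$ we have $e^{-a}+e^{-b}\le1+e^{-a-b}$. The vectors $v$ and $-v$ have the same law, and $\Delta_k,\Sigma_k$ are $\mathcal F_k$-measurable. So (3) and (4) imply
$$\mathbb E[Y_k\mid\mathcal F_k]\le\tfrac12\mathbb E_v\big[e^{-H_k(\Delta_k+v)}+e^{-H_k(\Delta_k-v)}\big]\le\frac{1+e^{-H_k(\Delta_k)}}2\le e^{-(1\wedge H_k(\Delta_k))/4}.$$
Thus $\prod_{k=0}^KY_ke^{(1\wedge H_k(\Delta_k))/4}$ has mean at most one. By Markov's inequality, it is at most $2/\delta$ with probability at least $1-\delta/2$. On that event, (6) gives
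$$\sum_{k=0}^K1\wedge H_k(\Delta_k)\le20\Gamma+4\ln\frac2\delta\le20\Lambda.$$
Together with (5), this proves (a).

**Step 4: The in-sample bound.** By (3),
$$X_k=\mathbb E_{u\sim\mathcal N(0,\rho^{-1}I)}\exp\Big(\sum_{j<k}\big(H_j(u)-q_j(u)\big)\Big)$$
is a nonnegative supermartingale with $X_0=1$. By Ville's inequality, $\max_kX_k\le2/\delta$ with probability at least $1-\delta/2$.

Fix $k$ and any minimizer $\theta^*+\Delta$ of $L_k$. Put $H=\sum_{j<k}H_j$ and $Q(u)=\frac\rho2\|u\|_2^2+\sum_{j<k}q_j(u)$. By (2) and minimality, $Q(\Delta)\le2+\beta\mathcal P(\theta^*)\le2+d/2$. The Hessian of $Q$ is $\Sigma_k$, so the substitution $u=\Delta+v$ gives
$$X_k=\det(\Sigma_k/\rho)^{-1/2}\,e^{-Q(\Delta)}\,\mathbb E_{v\sim\mathcal N(0,\Sigma_k^{-1})}\exp\big(H(\Delta+v)-v^\top\nabla Q(\Delta)\big).$$
By Jensen's inequality and (4), the expectation is at least $e^{H(\Delta)/2}$. Hence
$$H(\Delta)\le\Gamma+4+d+2\ln\frac2\delta\le6\Lambda,$$
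and (5) gives (b).

For fresh batches, apply this step to each batch alone, conditionally on the past, with failure probability $\delta/(2K)$. The bound $6\Lambda$ is unchanged, and there are $K+1\le2K$ batches. ∎

### B.2 Proof of Theorem 3.2

Work on the event of Proposition 3.1. The matrix $W(\theta)$ equals either $\frac12(M(0)+M(\theta))$ or $M(\theta)$. For both samplers, then,
$$\|u\|^2_{W(\theta)}\le\|u\|^2_{M(0)}\vee\|u\|^2_{M(\theta)}.\tag{7}$$
Since $n_0=N$, part (b) gives $\|\Delta_k\|^2_{M(0)}\le24\varepsilon_N$ for every $k\ge1$.

Call a round $k\in\{1,\dots,K\}$ *bad* if $\|\Delta_k\|^2_{M(\hat\theta_k)}>320\varepsilon_N$, and *good* otherwise. A bad round contributes at least $1\wedge(80\Lambda/K)=80\Lambda/K$ to the sum in (a). So at most $K/4$ rounds are bad. By (7), every good round has $\mathcal E(\hat\theta_k)\le320\varepsilon_N$. This proves the first claim.

Now suppose $320\varepsilon_NC_{\rm self}<1$. By the definition of $C_{\rm self}$, every good round has $\|\Delta_k\|_\phi<1$. Lemma B.1 gives $M(\hat\theta_k)\succeq e^{-1}M(\theta^*)$ for these rounds, which contain at least $3N/4$ pairs. Applying (b) to $\Delta=\Delta_{K+1}$ yields
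$$\|\Delta\|^2_{M(\theta^*)}\le32e\,\varepsilon_N.\tag{8}$$

Suppose that $\|\Delta\|_\phi\ge1$. Let $\Delta'=\Delta/\|\Delta\|_\phi$ and $\theta'=\theta^*+\Delta'$, which lies in $\Theta$ by convexity. Lemma B.1 and (8) give $\|\Delta'\|^2_{M(\theta')}\le32e^2\varepsilon_N$. Also $\|\Delta'\|^2_{M(0)}\le24\varepsilon_N$. By (7), $\mathcal E(\theta')\le320\varepsilon_N$. Since $\|\Delta'\|_\phi=1$, this contradicts $320\varepsilon_NC_{\rm self}<1$.

Therefore $\|\Delta\|_\phi<1$. The second claim follows from Lemma B.1, (8) and $\mathbb V(\pi^*)\preceq M(\theta^*)$, since $64e<174$. ∎

**Proof of Proposition 3.3.** Let $\Delta=\theta-\theta^*$ satisfy $\|\Delta\|_\phi\ge1$. For both samplers, $W(\theta)\succeq\mathbb V(\pi_0)+\mathbb V(\pi_\theta)$. The first summand gives $\mathcal E(\theta)\ge1/D^2$.

Next, $r=\|\Delta\|_p\ge1/2$ and $\|\Delta\|^2_{\mathbb V(\pi^*)}\ge\lambda_pr^2$. Using the better of the two summands gives $\mathcal E(\theta)\ge\lambda_pr^2/(C_0\wedge C_*^p(r))$. Taking $p=2$ gives the bound $4C_0/\lambda$.

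For the last claim, if $r\ge R$ then $C_0/r^2\le C_*^p(R)/R^2$. On $[\frac12,R]$, the function $\sqrt{C_*^p(r)}-cr$ is convex for every $c$, so $C_*^p(r)/r^2$ is largest at an endpoint. Finally, $C_*^p(\frac12)\le e$ by Lemma B.1. ∎

**Proof of Remark 3.5.** For fixed $(x,a)$, let $F(t)=s\ln(s/t)-s+t$ with $s=\pi^*(a\mid x)$. This function is nonnegative and increases as $t$ moves away from $s$. Let $t_{\rm med}$ be the median. At least $K/2$ rounds satisfy $F(\hat\pi_k(a\mid x))\ge F(t_{\rm med})$, and at least $K/4$ of them are good. Hence
$$F(t_{\rm med})\le\frac4K\sum_{k\text{ good}}F(\hat\pi_k(a\mid x)).$$
Sum over $a$ and average over $x$. The right side becomes at most $4\omega(320\varepsilon_N)$. The left side becomes $\mathrm{KL}(\pi^*\|\tilde\pi)+\mathbb E_x[Z_x-1-\ln Z_x]$, where $Z_x$ is the sum of the medians. The last term is nonnegative. ∎

**Proof of Proposition 3.6.** With or without replay, Proposition 3.1(b) gives
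$$\|\Delta_{k+1}\|^2_{\mathbb V(\hat\pi_k)}\le12\varepsilon_n,\qquad0\le k\le K,\tag{9}$$
where $\hat\pi_0=\pi_0$. So $r_k=\|\Delta_k\|_p$ satisfies $r_1^2\le\xi C_0$ and $r_{k+1}^2\le\xi C_*^p(r_k)$. Since $C_*^p$ is nondecreasing, induction gives $r_k\le\frac12\vee\eta^{k-1}\bar r$. Thus $\|\Delta_K\|_\phi\le1$ and $\|\Delta_{K+1}\|_\phi\le1$. By Lemma B.1 and (9),
$$\mathrm{SKL}(\hat\theta_{K+1})\le2e\|\Delta_{K+1}\|^2_{\mathbb V(\hat\pi_K)}\le66\varepsilon_n.\qquad∎$$

### B.3 Auxiliary Results

**Lemma B.1.** *Let $\Delta=\theta-\theta^*$. Then*
$$\mathrm{SKL}(\theta)=\mathbb E_{\pi_\theta}[\Delta^\top\phi]-\mathbb E_{\pi^*}[\Delta^\top\phi]=\int_0^1\|\Delta\|^2_{\mathbb V(\pi_{\theta^*+t\Delta})}\,dt.\tag{10}$$
*If $\|\Delta\|_\phi\le s$, then $\mathbb V(\pi_\theta)$ and $M(\theta)$ lie within factors $e^{\pm s}$ of $\mathbb V(\pi^*)$ and $M(\theta^*)$ in the Loewner order. If $\|\Delta\|_\phi\le1$, then $\mathrm{SKL}(\theta)\le2\|\Delta\|^2_{\mathbb V(\pi^*)}$.*

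*Proof.* The function $\ln(\pi_\theta/\pi^*)-\Delta^\top\phi$ depends only on $x$, which gives the first equality. The second follows by differentiating the mean along the segment.

If $\|\Delta\|_\phi\le s$, then $e^{-s}\le\pi_\theta/\pi^*\le e^s$. This compares second moments directly. It also compares variances, because $\mathrm{Var}(f)=\min_c\mathbb E(f-c)^2$. The last claim follows from (10) and $\int_0^1e^t\,dt\le2$. ∎

## Appendix C. Analysis of Anchored Pairs

### C.1 Proof of Lemma 4.1

We prove both inequalities for a fixed prompt. Write $\pi_\theta=\pi^*e^g/Z$ with $Z=\mathbb E_{\pi^*}[e^g]$. Both $e^g$ and $g_+^2$ are nondecreasing in $g$. Chebyshev's association inequality gives $\mathbb E_{\pi^*}[e^gg_+^2]\ge Z\,\mathbb E_{\pi^*}[g_+^2]$, which is the first claim.

Let $m=\mathbb E_{\pi_\theta}[g]$. Since $m-\ln Z$ is a KL divergence, $Z\le e^m$. If $m\le1$, then $\pi^*=\pi_\theta Ze^{-g}\le e^2\pi_\theta$ on $\{g\ge-1\}$, and the second claim follows. If $m>1$, then $\mathbb E_{\pi_\theta}[g^2]\ge1$, so
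$$\mathbb E_{\pi^*}[g^2\mathbf 1\{g\ge-1\}]\le1+\mathbb E_{\pi^*}[g_+^2]\le2\,\mathbb E_{\pi_\theta}[g^2].\qquad∎$$

### C.2 Proof of Theorem 4.2

Suppose $\mathcal E(\theta)\le\varepsilon$, and write $J=\mathrm{SKL}(\theta)$. Let $P$ and $Q$ be the joint laws of $(x,a)$ under $\pi_\theta$ and $\pi^*$. By (10), $J=\sum(P-Q)g$.

The logarithmic mean is at most the arithmetic mean, so $(P-Q)\ln(P/Q)\ge2(P-Q)^2/(P+Q)$ pointwise. For every function $f$, the AM–GM inequality then gives
$$\sum(P-Q)f\le\sum\frac{(P-Q)^2}{P+Q}+\frac14\sum(P+Q)f^2\le\frac J2+\frac14\sum(P+Q)f^2.\tag{11}$$

**Step 1: One-sided coverage.** Taking $f=g$ yields $J\le\frac12(\mathbb E_{\pi_\theta}[g^2]+\mathbb E_{\pi^*}[g^2])$. Lemma 4.1 gives $\mathbb E_{\pi^*}[g^2]\le C_+\mathcal E(\theta)$. Hence
$$\mathrm{SKL}(\theta)\le\frac{1+C_+}2\,\mathcal E(\theta).\tag{12}$$
If $\mathbb V(\pi^*)\succeq\lambda I$ and $\|\theta-\theta^*\|_\phi\ge1$, then $\mathbb E_{\pi^*}[g^2]\ge\lambda/4$. This proves $C_{\rm self}\le4C_+/\lambda$.

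**Step 2: The closure.** We claim that $|g|\le1$ on every $S_j$. This is vacuous for $j=0$. If it holds on $S_j$, Lemma 4.1 shows that every $(x,a)\in S_{j+1}$ satisfies
$$8\varepsilon\,g(x,a)^2\le\mathbb E_{\pi_0}[g^2]+\mathbb E_{\pi^*}[g^2\mathbf 1_{S_j}]\le e^2\mathcal E(\theta)\le8\varepsilon.$$
The claim follows. In particular, $\tau:=Q(g<-1)$ is at most the target mass outside $S(\varepsilon)$.

Now take $f=g\vee(-1)$. Lemma 4.1 gives $\sum(P+Q)f^2\le(1+e^2)\varepsilon+\tau$. Since $|g|\le4R$ and $f\ge g$, we also have $J\le\sum(P-Q)f+(4R-1)\tau$. Combining these with (11),
$$J\le\frac{1+e^2}2\varepsilon+\frac\tau2+2(4R-1)\tau\le5\varepsilon+8R\tau.\qquad∎$$

**Proof of Corollary 4.4.** For $n=1$, the second argument of each minimum in Proposition 3.1(a) is at most $4\gamma^2R^2/\kappa^2<1$. Hence $\sum_k\mathcal E(\hat\theta_k)\le80\kappa^2\Lambda/\gamma^2$. Apply (12). ∎

## Appendix D. Proofs of the Lower Bounds and the Separation

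In D.1 and D.3, $\mathcal A=\{0,1\}$ and $\phi(x,1)=-\phi(x,0)=z_x/2$. If $\pi_0(1\mid x)=\sigma(-b_x)$, then
$$\pi_\theta(1\mid x)=\sigma(z_x^\top\theta-b_x),\qquad\mathbb V(\pi_\theta)=\mathbb E_x\big[\sigma'(z_x^\top\theta-b_x)\,z_xz_x^\top\big].$$
We write $R=4m$, take $\Theta=B_2(0,R)$, and use $\frac14e^{-|t|}\le\sigma'(t)\le e^{-|t|}$.

### D.1 Proofs of Theorem 2.1 and Corollary 3.4

The easy prompt $0$ has probability $1/2$, with $z_0=(1/R,0)$ and $b_0=0$. Each hard prompt $j\in\{m,\dots,3m\}$ has probability $1/(R+2)$, with $z_j=\bar z:=(1,\frac18)$ and $b_j=j$. The targets are $\theta^\pm=(2m,\pm2m)\in\Theta$, so that $\bar z^\top\theta^\pm=2m\pm m/4$ are integers.

**Coverage.** Testing the second coordinate direction gives
$$C_0\ge\frac{\sigma'(0)}{\sum_{j\ge m}e^{-j}}\ge\frac{e^m}8.$$

**Offline learning.** The two targets induce the same label law, except on pairs of distinct responses to a hard prompt. Under $\pi_0$, such a pair has probability at most $e^{-m}$. With at most $e^m/2$ pairs, the two data laws are within total variation $1/2$.

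The hard prompts with $|j-2m|\le m/4-1$ have total probability $(m/2-1)/(4m+2)\ge1/18$. On each of them, the two target policies differ by at least $\sigma(1)-\sigma(-1)>0.46$. Their prompt-averaged total variation distance is therefore at least $1/40$.

By Le Cam's two-point bound, every estimator has expected distance at least $1/160$ from one of the targets. Pinsker's and Jensen's inequalities give expected KL error at least $2/160^2=1/12800$. This proves Theorem 2.1.

**On-policy learning.** Fix either target. Let $\theta\in\Theta$ and $\Delta=\theta-\theta^*$. Since $|z_0^\top\theta|\le1$,
$$\mathbb V(\pi_\theta)\succeq\tfrac12\sigma'(1)\,z_0z_0^\top\succeq\tfrac1{11}z_0z_0^\top.\tag{13}$$
Suppose $|z_0^\top\Delta|\le1/8$. Then $|\theta_1-2m|\le m/2$ and $|\theta_2/8|\le m/2$, so $\bar z^\top\theta\in[m,3m]$. Some hard prompt $j$ lies within $1/2$ of this value, which gives
$$\mathbb V(\pi_\theta)\succeq\frac{\sigma'(1/2)}{R+2}\,\bar z\bar z^\top\succeq\frac{\bar z\bar z^\top}{5(R+2)}.\tag{14}$$

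Here $\|\Delta\|_\phi=|z_0^\top\Delta|\vee|\bar z^\top\Delta|$. If this is at least one, then either $|z_0^\top\Delta|>1/8$, or (14) applies with $|\bar z^\top\Delta|\ge1$. Therefore
$$C_{\rm self}\le B:=704\vee5(R+2),$$
and Theorem 3.2 gives the claim for Algorithm 1.

For fresh batches, take $K=2$ and $n_0=n$, with $n$ large enough that $12\varepsilon_n\le1/B$. By (9) and (13), $|z_0^\top\Delta_k|\le1/8$ for $k=1,2,3$. By (9) and (14), $|\bar z^\top\Delta_k|\le1$ for $k=2,3$. Lemma B.1 and (9) then give $\mathrm{SKL}(\hat\theta_3)\le66\varepsilon_n$. ∎

### D.2 Proof of Theorem 3.7

Let $\bar\theta$ attain the maximum defining $\omega(d/(12\gamma^2N))$. We may assume $\bar\theta\ne\theta^*$. Define
$$\mathcal P\big(\bar\theta+t(\theta^*-\bar\theta)\big)=td\quad\text{for }t\in[0,1],\qquad\mathcal P=\infty\quad\text{off this segment}.$$
This penalty is admissible.

Consider the process in which $D_1,\dots,D_K$ are all drawn at the parameter $\bar\theta$. It can be coupled to agree with Algorithm 1 for as long as $\bar\theta$ is the unique minimizer of $L_k$.

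For the $i$th pair, put $s_i=\gamma z_i^\top(\bar\theta-\theta^*)$ and $\zeta_i=(\sigma(\gamma z_i^\top\theta^*)-y_i)s_i$. Both samplers satisfy $M(0)+M(\bar\theta)\preceq3W(\bar\theta)$. Summing over all $2N$ pairs,
$$\sum_i\mathbb E[s_i^2]\le3\gamma^2N\mathcal E(\bar\theta)\le\frac d4.$$
The $\zeta_i$ are independent and centered, with total variance at most $d/16$.

Since $\sigma$ is $\frac14$-Lipschitz, the right derivative of $L_k$ along the segment at $t=0$ is at least
$$d-\frac14\sum_is_i^2-\sum_i\zeta_i,$$
where the sums run over $D_0,\dots,D_{k-1}$. By Markov's inequality, $\frac14\sum s_i^2$ ever reaches $d/2$ with probability at most $1/8$. By Kolmogorov's maximal inequality, $\sum\zeta_i$ ever reaches $d/2$ with probability at most $1/(4d)\le1/4$.

Outside these events, the derivative is positive for every $k$. Convexity then makes $\bar\theta$ the unique minimizer in every round. ∎

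### D.3 Proof of Proposition 3.8

Prompts are uniform over the integer pairs $(i,j)$ with $1\le i\le d$ and $m\le|j|\le4m$, so $|\mathcal X|\le2dR$. Set $z_{(i,j)}=e_i$, $b_{(i,j)}=j$ and $\theta^*=0$. Then $\mathbb V(\pi_\theta)$ is diagonal with entries $v(\theta_i)$, where $v(t)=|\mathcal X|^{-1}\sum_j\sigma'(t-j)$.

For $|t|\le R$, the distance from $t$ to the nearest $j$ lies between $h(t):=(m-|t|)_+$ and $h(t)+\frac12$. Hence
$$\tfrac14e^{-1/2}e^{-h(t)}\le|\mathcal X|\,v(t)\le4e^{-h(t)}.$$
It follows that $v(st)\le27v(t)$ for $s\in[0,1]$, so (10) gives $\omega(\varepsilon)\le27\varepsilon$. It also follows that $v(t)\ge1/(14dR)$ for $m\le|t|\le R$. By (10), every $\theta$ with a coordinate equal to $2m$ has $\mathrm{SKL}(\theta)\ge R/(112d)$.

**The tie-breaking rule.** For fresh batches, let $i_k$ alternate between $1$ and $2$. With replay, let $i_k=k$ for $k\le d$. We choose iterates of the form
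$$\hat\theta_k=2m\,e_{i_k}+t_k,\qquad t_k\perp e_{i_k},\quad\|t_k\|_2\le m/2.\tag{15}$$
If this ever becomes impossible, the rule continues arbitrarily.

Call a pair *exceptional* if its responses differ and it belongs either to $D_0$, or to $D_k$ with a prompt index $i\ne i_k$. While (15) holds, each pair is exceptional with probability at most $2e^{-m/2}$. The probability that any such pair occurs is at most $4Ne^{-R/8}\le\delta$. Assume that none occurs and that Proposition 3.1(b) holds.

Suppose (15) holds before round $k$. Then $L_k$ depends only on the coordinates $i_j$ of the batches $j\ge1$ that it contains, and $i_k$ is not among them. Choose a minimizer $t_k$ supported on those coordinates. Batch $j$ was drawn at a parameter whose coordinate $i_j$ equals $2m$, so Proposition 3.1(b) gives
$$\frac{\|t_k\|_2^2}{14dR}\le12\varepsilon_n.$$
The assumed bound on $\varepsilon_n$ yields $\|t_k\|_2\le R/8=m/2$. Thus $t_k+2m\,e_{i_k}$ lies in $\Theta$, and it also minimizes $L_k$. This establishes (15) in round $k$ and completes the induction. ∎
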